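\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{The Exact Exchange Rate between Hellinger Privacy and Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A curator holds $n$ records, each with $k$ independent attributes from a regular parametric family, and must solve a decision problem for every attribute under $(\ep,\delta)$-differential privacy. We determine the required sample size as $k\to\infty$, including its constant, for every finite action set, every bounded loss and every $\ep>0$. To first order, the $k$ problems can be solved privately exactly when one of them can be solved with a mean Hellinger privacy budget of $m_\ep^2/(2k)$. Here $m_\ep$ is the expectile of the standard normal law at level $e^\ep/(1+e^\ep)$. The answer is the same for all $\delta$ between $\exp(-k^c)$ and $o(k^{-1/2})$, so Gaussian calibration is suboptimal by an unbounded factor. The optimal mechanism reweights a randomized minimum Hellinger distance rule so as to bound the privacy loss of each record. It is private on all datasets, by means of a filter that removes conflicting records at no cost in $\ep$.
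\end{abstract}

\section{Introduction}

Health records, genetic panels and administrative files describe each person by a great many attributes. Under differential privacy (DP) \cite{DMNS}, the analyses of all these attributes draw on a single budget. A curator therefore needs to know how many individuals are required to support a given number of analyses. The usual answer comes from a composition theorem \cite{DRV,KOV,DRS}: each analysis is privatized separately and the costs are added. This does not tell us what the best joint release can achieve.

Deng and Vidyashankar \cite{DV} proposed measuring the cost of an analysis by the squared Hellinger distance between its output laws on adjacent datasets. They called this Hellinger differential privacy (HDP) and used it to privatize minimum Hellinger distance estimators. They also calibrated HDP against $(\ep,\delta)$-DP within the Gaussian family. Under that calibration, $k$ releases meet an $(\ep,\delta)$ target if each has Hellinger budget about $\ep^2/\{8k\log(1/\delta)\}$. Two questions remain. Is the Hellinger budget an intrinsic cost of a statistical problem, or only an accounting device? If it is intrinsic, how much of it does an $(\ep,\delta)$ guarantee buy?

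This paper answers both questions for many independent attributes. Let $m_\ep$ solve
\begin{equation}\label{eq:m}
e^\ep\,\E(Z-m_\ep)_+=\E(Z-m_\ep)_-,\qquad Z\sim N(0,1).
\end{equation}
We show that an $(\ep,\delta)$ guarantee is worth a total mean Hellinger budget of exactly $m_\ep^2/2$ (Theorem~\ref{thm:main}). This rate does not depend on the model, on the loss or, within a wide range, on $\delta$. It yields the optimal sample size over \emph{all} private mechanisms, with its constant, from a variational problem for one attribute.

The cost of solving many problems at once is known as the direct-sum problem. It was studied for private learning in \cite{BNS}, and our answer resembles the identification of information with amortized communication \cite{BR}. For means and other particular problems, the order $\sqrt k$ is known from fingerprinting and score attacks \cite{BUV,DSSUV,KLSU,CWZ}. Related Fisher-information games give the capacity of fingerprinting codes \cite{HM}. For product distributions, these privacy lower bounds fall short of the Gaussian mechanism by a factor $\sqrt{\log(1/\delta)}$. That factor is necessary for arbitrarily dependent attributes \cite{SU}, and Gaussian noise has high-dimensional optimality properties when noise is calibrated to worst-case sensitivity \cite{DSZ,WBP}. For Gaussian data the factor is known to be avoidable when $n$ exceeds the dimension \cite{AAK,HKMN}. Our result concerns $n\asymp\sqrt k$. It removes the factor for every decision problem and closes the remaining constant gap.

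The lower bound is a score attack carried out without loss in the constant. The upper bound is the harder part. Its starting point is the two-level reweighting of a Gaussian law that is optimal in \emph{local} privacy \cite{BDFKR,AFT}, where the constant $m_\ep$ also arises. We apply this reweighting to all records simultaneously, around an unknown parameter. The resulting mechanism is private only on well-behaved datasets. The general extension theorem for pure DP doubles $\ep$ \cite{BCSZ}, and the pairwise filter of \cite{TCKMS} also loses a constant factor. We give a randomized filter that loses nothing (Proposition~\ref{prop:filter}).

Section~\ref{sec:back} contains the notation and the single-attribute problem. Section~\ref{sec:main} states the main results and describes the mechanism. Section~\ref{sec:ex} gives examples, Section~\ref{sec:end} contains concluding remarks, and the proofs are in Section~\ref{sec:proofs}.

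\section{Background, notations, and Hellinger privacy in the mean}\label{sec:back}

Two datasets are adjacent if one is obtained from the other by replacing a record. A mechanism $M$ is $(\ep,\delta)$-DP if
\[
\mathbf P\{M(D)\in B\}\le e^\ep\,\mathbf P\{M(D')\in B\}+\delta
\]
for all adjacent $D,D'$ and all events $B$. Following \cite{DV}, put $D_{HD}(P_1,P_2)=\int(\sqrt{dP_1}-\sqrt{dP_2})^2$, and call $M$ $h$-HDP if $D_{HD}(M(D),M(D'))\le h$ for all adjacent $D,D'$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $|\cdot|$ for the Euclidean norm.

Let $\{f_\theta:\theta\in\Theta_0\}$ be densities with respect to a $\sigma$-finite measure $\nu$ on a Euclidean Borel set $\cX$. The set $\Theta_0$ is open in a Euclidean space, and the parameter is known to lie in a compact set $\Theta\subset\Theta_0$. Let $u_\theta$ be the score and $I(\theta)$ the Fisher information. We assume the following throughout.

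\textbf{(A1)} The family is identifiable, $f_\theta>0$, and $\theta\mapsto f_\theta^{1/2}$ is smooth (infinitely differentiable) as a map into $L_2(\nu)$.

\textbf{(A2)} $I(\theta)$ is nonsingular on $\Theta_0$, and $\sup_{\theta\in\Theta}\E_\theta|u_\theta(X)|^3<\infty$.

These conditions hold, for instance, in regular minimal exponential families. A decision problem consists of a finite action set $\cA$ and an arbitrary loss $L:\Theta\times\cA\to[0,1]$. The risk of $M:\cX^n\to\cA$ is $\sup_{\theta\in\Theta}\E_\theta L(\theta,M(D))$, where $D$ is an i.i.d.\ sample from $f_\theta$.

\begin{definition}[Mean HDP]
Let $D^{(i)}$ be $D$ with its $i$th record resampled. A mechanism $M:\cX^n\to\cA$ satisfies $h$-HDP in the mean if
\[
\sup_{\theta\in\Theta}\frac1n\sum_{i=1}^n\E_\theta D_{HD}\bigl(M(D),M(D^{(i)})\bigr)\le h.
\]
We write $h_n(\beta)$ for the infimum of such $h$ over mechanisms with risk at most $\beta$.
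\end{definition}

Every $h$-HDP mechanism is $h$-HDP in the mean. Similar averages of Kullback--Leibler divergences appear in \cite{WLF,FS}.

The budget $h_n(\beta)$ has a population limit. A \emph{population rule} is a smooth map $\theta\mapsto Q_\theta$ from $\Theta_0$ to the strictly positive probability vectors on $\cA$. Its risk is $\sup_{\theta\in\Theta}\sum_aQ_\theta(a)L(\theta,a)$. Set
\begin{equation}\label{eq:J}
J_\theta(Q)=\sum_{a}\frac{\nabla Q_\theta(a)^TI(\theta)^{-1}\nabla Q_\theta(a)}{Q_\theta(a)},\qquad
J(\beta)=\inf_{\text{risk}(Q)\le\beta}\ \sup_{\theta\in\Theta}J_\theta(Q).
\end{equation}
Let $\beta_0$ be the infimum of the risks of population rules. For losses continuous in $\theta$, a partition of unity gives $\beta_0=\max_\theta\min_aL(\theta,a)$. Since $J_\theta$ is convex in $Q$, the function $J$ is finite, convex and hence continuous on $(\beta_0,\infty)$.

\begin{proposition}\label{prop:h}
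For $\beta>\beta_0$, $n^2h_n(\beta)\to J(\beta)/2$.
\end{proposition}

\section{Exact calibration for many private analyses}\label{sec:main}

\subsection{The exchange rate}

Now let each record lie in $\cX^k$ and have density $f_{\theta_1}\otimes\cdots\otimes f_{\theta_k}$. A mechanism with output $(a_1,\ldots,a_k)\in\cA^k$ \emph{solves the $k$ problems at level $\beta$} if
\[
\E L(\theta_j,a_j)\le\beta\quad\text{for all }j\le k\text{ and all }(\theta_1,\ldots,\theta_k)\in\Theta^k.
\]
Let $n_k^*$ be the smallest number of records with which an $(\ep,\delta_k)$-DP mechanism does so. Privacy is required on all datasets and protects an entire record. The model is used only to assess accuracy.

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ with the following property. Let $\ep>0$ and $\beta>\beta_0$, and suppose that $\exp(-k^c)\le\delta_k=o(k^{-1/2})$. Then
\[
\lim_{k\to\infty}\frac{n_k^*}{\sqrt k}=\frac{\sqrt{J(\beta)}}{m_\ep}.
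\]
In particular, if $J(\beta)>0$, then
\[
\lim_{k\to\infty}k\,h_{n_k^*}(\beta)=\frac{m_\ep^2}{2}.
\]
\end{theorem}

Theorem~\ref{thm:main} follows at once from Proposition~\ref{prop:h} and the next two results.

\begin{theorem}[Lower bound]\label{thm:lower}
If $\beta>\beta_0$ and $\delta_k=o(k^{-1/2})$, then $\liminf n_k^*/\sqrt k\ge\sqrt{J(\beta)}/m_\ep$.
\end{theorem}

\begin{theorem}[Attainability]\label{thm:upper}
Let $\beta>\beta_0$, $t>\sqrt{J(\beta)}/m_\ep$ and $\gamma>0$, and put $n=\lceil t\sqrt k\rceil$. For all large $k$, the mechanism of Section~\ref{sec:mech} uses $n+\lceil\gamma n\rceil$ records, is $(\ep,\exp(-k^c))$-DP, and solves the $k$ problems at level $\beta$.
\end{theorem}

\begin{remark}
The upper restriction on $\delta_k$ is the customary $\delta=o(1/n)$, and it is needed. By the proof of Proposition~\ref{prop:h}, a fixed number $s$ of records gives risk $\beta$ without privacy. Publishing $s$ random records out of $n$ is $(0,s/n)$-DP. Hence $n_k^*\le\lceil s/\delta_k\rceil$.
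\end{remark}

\subsection{Resolving conflicts without loss of privacy}

Write $m=m_\ep$ and put
\[
b_-=\frac1{1+(e^\ep-1)\bar\Phi(m)},\qquad b_+=e^\ep b_-,\qquad
\alpha=\frac{b_-b_+-1}{b_-+b_+-2}.
\]
Let $b_*(z)$ equal $b_+$ for $z>m$ and $b_-$ otherwise. Then $\E b_*(Z)=1$, and \eqref{eq:m} says that $\E Zb_*(Z)=m$. Call a positive function $F$ on a family of sets \emph{balanced} if
\begin{equation}\label{eq:bal}
b_-F(U)\le F(U\cup\{i\})\le b_+F(U)
\end{equation}
whenever both sets belong to the family. Balanced output probabilities give $\ep$-DP, because $b_+/b_-=e^\ep$.

Given a graph and a set $V$ of its vertices, define a random independent set $\mathcal U(V)$ as follows. Start from $V$ and visit the edges in a fixed order. If both ends of an edge are still present, delete only the first with probability $\alpha$, only the second with probability $\alpha$, and both with probability $1-2\alpha$.

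\begin{proposition}\label{prop:filter}
For every $\ep>0$ we have $0\le\alpha\le\min(1/2,b_-)$. If $F$ is balanced on the independent sets of a finite graph, then $V\mapsto\E F(\mathcal U(V))$ is balanced on all sets of vertices.
\end{proposition}

For $\alpha=0$ the rule would delete a greedy matching, whose stability under the removal of a vertex is familiar from online matching \cite{KVV}. The randomization accommodates the asymmetry $b_-b_+\ne1$.

\subsection{The mechanism}\label{sec:mech}

We first pass to a finite alphabet. Given a partition of $\cX$ into $r$ cells, encode an observation as the corresponding unit vector of $\R^r$, and let $P_\theta$ be the vector of cell probabilities. For a family $\{q_p:p\in\R^r\}$ of densities on the circle $\mathbb T$, write
\begin{gather*}
\zeta(p,y)=\nabla_p\log q_p(y),\qquad A(p)=\int\zeta\zeta^Tq_p,\\
\Sigma(p)=\operatorname{diag}(p)-pp^T,\qquad \cJ(p)=\tr\{A(p)\Sigma(p)\}.
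\end{gather*}

\begin{lemma}\label{lem:finite}
Let $\beta>\beta_0$ and $J_1>J(\beta)$. There are a finite partition, a positive family $q_p(y)$ that is smooth in $(p,y)$, and a map $a:\mathbb T\to\cA$ such that
\[
\sup_{\theta\in\Theta}\int L(\theta,a(y))\,q_{P_\theta}(y)\,dy<\beta,\qquad \sup_{\theta\in\Theta}\cJ(P_\theta)\le J_1.
\]
\end{lemma}

The family is built by evaluating a nearly optimal population rule at the minimum Hellinger distance estimate \cite{Beran} computed from $p$.

Given $t$, choose $0<\mu<m$ and $J(\beta)<J_1<\mu^2t^2$, and fix $q$ from Lemma~\ref{lem:finite}. Fix a probability vector $p_*$ with $\cJ(p_*)>0$. If there is none, then $q_p$ is constant on the simplex and no data are needed. With $\rho=(\mu/m)^{1/2}$, set
\[
b(z)=1-\rho+\rho\,\E b_*\bigl(\rho z+\sqrt{1-\rho^2}\,Z\bigr),\qquad
g(s)=b(s+\mu)e^{-\mu s-\mu^2/2},
\]
and $\psi=(\log g)'$. The range of $b$ lies in a compact subset of $(b_-,b_+)$, and $\psi,\psi',\psi''$ are bounded. Also $\E b(Z)=1$ and $\E Zb(Z)=\mu$. Consequently,
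\begin{equation}\label{eq:g}
g(s)\phi(s)=b(s+\mu)\phi(s+\mu)\quad\text{is a sub-Gaussian density with mean zero.}
\end{equation}

Below, $\kappa>0$ is a small universal constant. Records will be padded to $K$ attributes, so that $x_i=(x_{ij})_{j\le K}\in(\R^r)^K$. For $p,v,w\in(\R^r)^K$, put $\langle v,w\rangle_p=\sum_jv_j^TA(p_j)w_j$.

\paragraph{The reweighted law.}
Let $U$ be a set of $N$ records, with mean $p$ and deviations $d_i=x_i-p$. Put $q_U(y)=\prod_jq_{p_j}(y_j)$ on $\mathbb T^K$, and define
\begin{equation}\label{eq:MU}
s_i(y)=\frac1{\mu n}\sum_j\zeta(p_j,y_j)^Td_{ij},\qquad
M_U(dy)\propto q_U(y)\prod_{i\in U}g(s_i(y))\,dy.
\end{equation}
The reason for this choice is as follows. Adding a record with standardized score $z$ multiplies $q_U$ by about $e^{\mu z-\mu^2/2}$, which is the unbounded privacy loss of a Gaussian release. The record's own weight is about $g(z-\mu)=b(z)e^{-\mu z+\mu^2/2}$. The product is the bounded function $b(z)$. The changes in the other $N$ weights cancel on average because the mean in \eqref{eq:g} is zero.

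Let $X:\R^U\to(\R^r)^K$ be the matrix with columns $d_i$, and let
\[
\|X\|_{2\to3}=\sup_{|w|\le1}\Bigl(\sum_j|(Xw)_j|^3\Bigr)^{1/3}.
\]
Let $\Gamma=(\mu n)^{-2}(\langle d_i,d_{i'}\rangle_p)_{i,i'\in U}$, which is the covariance of $s$ under $q_U$, and let $\Pi=I-\one\one^T/N$. Set
\[
\Lambda(U)=\max\Bigl\{\frac{n-N}{n^\kappa},\ \frac{\|X\|_{2\to3}}{n^{2/3+\kappa}},\ n^{1/4}\|\Gamma-\Pi\|_{\rm op}\Bigr\},
\]
\[
\chi(U)=\frac{\one\{\Lambda(U)<1\}}{1+\exp\{n^{\kappa/2}(\Lambda(U)-1/2)\}},\qquad\chi(\emptyset)=0.
\]
The weight $\chi$ plays the role of the test in propose-test-release \cite{DL}.

\paragraph{The screening statistics.}
Since $\int\zeta q_p=0$, there is a smooth $\R^r$-valued function $\zeta^\circ(p,y)$, periodic in $y$, with $\partial_y(q_p\zeta^\circ)=-q_p\zeta$. Define
\[
R_1=\nabla_p^2\log q_p,\qquad R_2=(\partial_y\zeta)(\zeta^\circ)^T,\qquad
\omega_l(p)=\int R_l^T\Sigma(p)\zeta\,q_p\quad(l=1,2).
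\]
Then $\int R_1q_p=-A(p)$ and, by integration by parts, $\int R_2q_p=A(p)$. Given a pilot estimate $\tilde p$, put $\tilde x_i=x_i-\tilde p$ and
\begin{align*}
T_i&=\max\Bigl\{\bigl|\langle\tilde x_i,\tilde x_i\rangle_{\tilde p}-\mu^2n^2\bigr|,\ \max_{l=1,2}\Bigl|\sum_j\omega_l(\tilde p_j)^T\tilde x_{ij}\Bigr|\Bigr\},\\
T_{ii'}&=\max\bigl\{|\tilde x_i^T\tilde x_{i'}|,\ |\langle\tilde x_i,\tilde x_{i'}\rangle_{\tilde p}|\bigr\},\qquad i\ne i'.
\end{align*}
Call a set of records \emph{clean} if all its statistics are at most $\tau=n^{1+3\kappa}$.

\paragraph{Algorithm.}
The input consists of $n$ main records and $\lceil\gamma n\rceil$ pilot records.
\begin{enumerate}
\item \emph{Padding.} Let $\tilde p_1,\ldots,\tilde p_k$ be the pilot cell frequencies. Compute $\sum_{j\le k}\cJ(\tilde p_j)$ by the $\ep/2$-DP Laplace mechanism, and project the result onto $[0,\mu^2n^2]$ to get $\hat J$. Append $\lfloor(\mu^2n^2-\hat J)/\cJ(p_*)\rfloor$ synthetic attributes to every main record, drawn independently from $p_*$. For these attributes set $\tilde p_j=p_*$. The total number of attributes satisfies $K\asymp n^2$.
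\item \emph{Screening.} Let $\Delta=O(n)$ bound the change in any $T_i$ or $T_{ii'}$ when a pilot record is replaced. Add one Laplace variable of scale $4\Delta/\ep$ to the threshold $\tau/2$. Add an independent Laplace variable of scale $8\lceil n^\kappa\rceil\Delta/\ep$ to each statistic, and flag the statistics that exceed the threshold. Delete every record $i$ whose $T_i$ is flagged. Apply $\mathcal U$ to the rest, with the flagged pairs as edges in lexicographic order. Call the result $U$.
\item \emph{Release.} With probability $\chi(U)$, draw $y\sim M_U$ and output $(a(y_j))_{j\le k}$. Otherwise declare failure, denoted $\bot$, and output a fixed action vector.
\end{enumerate}

\section{Examples and numerical comparisons}\label{sec:ex}

\begin{corollary}\label{cor:ex}
Let $\delta_k$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item (Testing with an indifference zone.) Let $\Theta=[\theta_-,\theta_+]$, with $\theta_-<\theta_+$. Each attribute whose parameter is an endpoint must be assigned to that endpoint with probability at least $1-\beta$, where $0<\beta<1/2$. Then
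\[
n_k^*\sim\frac{2\arcsin(1-2\beta)}{m_\ep\int_\Theta\sqrt{I(\theta)}\,d\theta}\,\sqrt k.
\]
\item (Normal means.) Let $f_\theta$ be the $N(\theta,1)$ density and $\Theta=[-R,R]$. Each mean must be estimated with mean squared error at most $\sigma^2$. Then every limit point of $\sigma m_\ep n_k^*/\sqrt k$ lies between $(1-\pi^2\sigma^2/R^2)_+^{1/2}$ and $1$.
\end{enumerate}
\end{corollary}

Equation \eqref{eq:m} can be written as $(e^\ep-1)\{\phi(m)-m\bar\Phi(m)\}=m$. Thus $m_\ep\sim\ep/\sqrt{2\pi}$ as $\ep\to0$, and $m_\ep\sim\sqrt{2\ep}$ as $\ep\to\infty$. Some values follow.

\begin{center}
\begin{tabular}{lcccc}
\toprule
$\ep$&0.5&1&2&4\\
\midrule
$m_\ep$&0.199&0.397&0.786&1.516\\
Total Hellinger budget $m_\ep^2/2$&0.020&0.079&0.309&1.15\\
\bottomrule
\end{tabular}
\end{center}

The exact Gaussian calibration \cite{BW,DV} allows a total budget $kh\sim\mu_G^2/4$, where
\[
\Phi(\mu_G/2-\ep/\mu_G)-e^\ep\Phi(-\mu_G/2-\ep/\mu_G)=\delta.
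\]
At $(\ep,\delta)=(1,10^{-6})$ this budget is about $0.014$, against $0.079$ in the table. As $\delta\to0$, the ratio of the corresponding sample sizes grows like $\sqrt{\log(1/\delta)}$. These are comparisons of limiting constants and are not finite-sample guarantees.

\section{Extensions and concluding remarks}\label{sec:end}

Mean HDP is a weak guarantee for a single release, since it says nothing about unusual datasets. Theorem~\ref{thm:main} shows that it is nevertheless the exact cost of an analysis when many independent analyses are released under worst-case $(\ep,\delta)$-DP. In particular, any risk level above $\beta_0$ that is attainable under $h$-HDP, with $\limsup kh<m_\ep^2/2$ and $n\asymp\sqrt k$, is attainable for $k$ attributes jointly under $(\ep,\delta)$-DP.

The result has several limits. The model, the loss and $\ep$ are fixed as $k$ grows, and the error terms in the proof decay slowly. We make no claim about the cost of sampling from \eqref{eq:MU}. Independence of the attributes cannot simply be dropped, in view of \cite{SU}. It would be useful to know how much dependence is tolerable, and what replaces $m_\ep$ when $n$ is comparable to $k$.

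\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Lemma \ref{lem:finite} and Proposition \ref{prop:h}}

By continuity of $J$, choose a population rule $Q$ with risk below $\beta$ and $\sup_\Theta J_\theta(Q)<J_1$. Let $\Theta_1\subset\Theta_0$ be a compact neighborhood of $\Theta$. Take refining finite partitions, without null cells, that generate the Borel sets up to null sets.

The score of a partitioned model is the conditional expectation of $u_\theta$. Its information $I_1(\theta)$ therefore increases to $I(\theta)$, uniformly on $\Theta_1$ by Dini's theorem. From some stage on, $\theta\mapsto P_\theta$ is an immersion on $\Theta_1$, so it separates all distinct points closer than some fixed distance. Refinement preserves this property. The remaining pairs form a compact set, and each is separated at a finite stage by identifiability. Hence $\theta\mapsto P_\theta$ is injective on $\Theta_1$ for all sufficiently fine partitions.

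By the tubular neighborhood theorem, the minimum Hellinger distance functional
\[
T(p)=\operatorname*{argmin}_{\theta\in\Theta_1}|\sqrt p-\sqrt{P_\theta}|
\]
is smooth near $\{P_\theta:\theta\in\Theta\}$, and $T(P_\theta)=\theta$. Linearizing this least-squares problem shows that $\partial T/\partial p_x$ at $P_\theta$ is $I_1(\theta)^{-1}\nabla\log P_\theta(x)$. Thus $(DT)\Sigma(P_\theta)(DT)^T=I_1(\theta)^{-1}$.

Join $Q_{T(p)}$ to the uniform law by a smooth cutoff to get a smooth positive rule $\tilde Q_p$ on $\R^r$. Let $\tilde A(p)$ be its Fisher information. Then $\tr\{\tilde A(P_\theta)\Sigma(P_\theta)\}$ equals $J_\theta(Q)$ with $I_1$ in place of $I$, so it is at most $J_1$ for a fine enough partition.

Divide $\mathbb T$ into one arc for each action, and let $a(y)$ be the label of the arc containing $y$. Put $q_p=\sum_a\tilde Q_p(a)\varphi_a$, where $\varphi_a$ is a smooth positive density with nearly all its mass on arc $a$. The risk stays below $\beta$, and $A\preceq\tilde A$ by data processing. This proves Lemma~\ref{lem:finite}.

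Turning to Proposition~\ref{prop:h}, apply $\tilde Q$ to the empirical cell frequencies. For large $n$ the risk is at most $\beta$. By Taylor expansion, the mean Hellinger budget at $\theta$ is $\tr\{\tilde A(P_\theta)\Sigma(P_\theta)\}/(2n^2)+o(n^{-2})$, uniformly. Hence $\limsup n^2h_n(\beta)\le J(\beta)/2$.

Conversely, let $M$ have risk at most $\beta$ and mean budget $h=O(n^{-2})$. Permute the records at random, and replace the output by a uniform action with probability $\gamma$. By joint convexity of $D_{HD}$, neither step increases the budget. The rule $Q_\theta(a)=\E_\theta M(a\mid D)$ is a population rule with risk at most $\beta+\gamma$.

Write $\E_\theta\{M(a\mid D)\mid X_1\}=(c_a+Y_a)^2$, where $c_a+Y_a\ge0$, $c_a$ is constant and $\E Y_a=0$. Then $c_a^2\le Q_\theta(a)$ and $|Y_a|\le1$. Joint convexity also gives $2\sum_a\E Y_a^2\le h$. Now
\[
\nabla Q_\theta(a)=2nc_a\E\{Y_au_\theta(X_1)\}+n\E\{Y_a^2u_\theta(X_1)\}.
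\]
By H\"older's inequality and (A2), the last term is $O(nh^{2/3})=o(1)$. Also $|I^{-1/2}\E(Y_au_\theta)|^2\le\E Y_a^2$. Therefore $J_\theta(Q)\le2n^2h+o(1)$ uniformly in $\theta$, and $J(\beta+\gamma)\le\liminf2n^2h_n(\beta)$. Let $\gamma\downarrow0$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Pass to a subsequence on which $n=n_k^*$ satisfies $n/\sqrt k\to t<\infty$, and let $M$ be a corresponding mechanism. Replace each output coordinate by a uniform action with probability $\gamma$.

Let $\mathcal Q$ be the convex set of population rules with risk at most $\beta+\gamma$ and all probabilities at least $\gamma/|\cA|$. Fix $B>0$, and let $\Omega$ be the compact set of pairs $(\theta,v)$ with $\theta\in\Theta$, $v=(v_a)_{a\in\cA}$ and $|v_a|\le B$. Define
\[
G(Q;\theta,v)=\sum_a\bigl\{2v_a^T\nabla Q_\theta(a)-Q_\theta(a)v_a^TI(\theta)v_a\bigr\}.
\]

Given a probability measure $\pi$ on $\Omega$, draw $(\theta_j,v_j)$, $j\le k$, independently from $\pi$. Then draw the data $(X_{ij})$ and the output $\mathbf a$. Let $Q^\pi_\theta$ be the law of $a_j$ when $j$ is uniform and $\theta_j$ is set to $\theta$. This is the output law of a single-attribute mechanism with $n$ records, so $Q^\pi\in\mathcal Q$. For a record $x$, put
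\[
S(x,\mathbf a)=\sum_jv_{j,a_j}^Tu_{\theta_j}(x_j),\qquad
\sigma^2(\mathbf a)=\sum_jv_{j,a_j}^TI(\theta_j)v_{j,a_j}.
\]
Differentiating under the expectation gives
\begin{equation}\label{eq:attack}
\int G(Q^\pi;\cdot)\,d\pi=\frac2k\sum_{i=1}^n\E S(X_i,\mathbf a)-\frac1k\E\sigma^2(\mathbf a).
\end{equation}

\textbf{Claim.} Uniformly in $\pi$ and $i$, $\E S(X_i,\mathbf a)\le m\,\E\sigma(\mathbf a)+o(\sqrt k)$.

Condition on the pairs $(\theta_j,v_j)$ and on the other records. Let $M(\mathbf a\mid x)$ be the output probability when record $i$ equals $x$, and let $X,X'$ be independent copies of that record.

For fixed $\mathbf a$, the variable $S(X,\mathbf a)$ is a sum of $k$ independent centered terms with bounded third moments. By the $L_1$ Berry--Esseen inequality, its Wasserstein distance from $N(0,\sigma^2)$ is at most $C\min(\sigma,k/\sigma^2)\le Ck^{1/3}$. Fix $\eta>0$ and put $Y(x)=S(x,\mathbf a)-m\sigma(\mathbf a)-\eta\sqrt k$. By \eqref{eq:m},
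\[
\E Y_-(X)-e^\ep\E Y_+(X)\ge\eta\sqrt k-Ck^{1/3}.
\]
Since $\E Y^2=O(k)$, there is a constant $C_\eta$ such that $w=\min(Y_-,C_\eta\sqrt k)$ satisfies $\E w\ge e^\ep\E Y_++\eta\sqrt k/2$ for large $k$. Using $Y\le Y_+-w$, we get
\begin{align*}
\E\{Y(X)M(\mathbf a\mid X)\}
&\le\E\Bigl[Y_+(X)\frac{w(X')}{\E w}\bigl\{M(\mathbf a\mid X)-e^\ep M(\mathbf a\mid X')\bigr\}\Bigr]\\
&\le\frac{2C_\eta B}\eta\,\E\Bigl[\sum_j|u_{\theta_j}(X_j)|\,\bigl\{M(\mathbf a\mid X)-e^\ep M(\mathbf a\mid X')\bigr\}_+\Bigr].
\end{align*}
By privacy, the positive parts sum over $\mathbf a$ to at most $\delta_k$. The sum of the left side over $\mathbf a$ is thus at most $O(k\delta_k)=o(\sqrt k)$. Since $\eta$ is arbitrary, the claim follows.

By the claim, the right side of \eqref{eq:attack} is at most
\[
\frac{2nm\,\E\sigma-(\E\sigma)^2}k+o(1)\le m^2t^2+o(1).
\]
Thus $\inf_{Q\in\mathcal Q}\int G\,d\pi\le m^2t^2$ for every $\pi$. The function $G$ is affine in $Q$ and continuous on the compact set $\Omega$. The minimax theorem therefore gives $\inf_{Q\in\mathcal Q}\max_\Omega G\le m^2t^2$.

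It remains to remove the bound $B$. For $Q\in\mathcal Q$, put $v_a^*=I^{-1}\nabla Q_\theta(a)/Q_\theta(a)$. Then $|v_a^*|\le C_\gamma J_\theta(Q)^{1/2}$, and
\[
G(Q;\theta,\lambda v^*)=(2\lambda-\lambda^2)J_\theta(Q)\ge\lambda J_\theta(Q),\qquad0\le\lambda\le1.
\]
Taking $\lambda=\min\{1,B/(C_\gamma J_\theta(Q)^{1/2})\}$ gives $\max_\Omega G\ge\min\{J_\theta(Q),B^2/C_\gamma^2\}$. With $B>C_\gamma mt$ we obtain $J(\beta+\gamma)\le m^2t^2$. Let $\gamma\downarrow0$. \qed

\subsection{Proof of Proposition \ref{prop:filter}}

The identities $\E b_*(Z)=1$ and $\E Zb_*(Z)=m>0$ give $1-b_-=m\bar\Phi(m)/\phi(m)$ and $b_+-1=m\Phi(m)/\phi(m)$. Hence $b_-+b_+>2$ and
\[
\frac1{1-\alpha}=\frac1{1-b_-}-\frac1{b_+-1}=\frac{H(m)-H(-m)}m,\qquad H=\frac{\phi}{\bar\Phi}.
\]
Since $H'(x)=1-\operatorname{Var}(Z\mid Z>x)<1$, the right side is at most $2$. It is at least $1$ provided that $G_0=\phi\,(2\Phi-1)-x\Phi\bar\Phi$ is nonnegative on $[0,\infty)$. We have
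\[
G_0'=2\phi^2-\Phi\bar\Phi,\qquad G_0''=\phi\,(2\Phi-1-4x\phi).
\]
The last bracket vanishes at $0$, has derivative $(4x^2-2)\phi$ and tends to $1$. It is therefore first negative and then positive. Since $G_0'(0)=1/\pi-1/4>0$ and $G_0'(\infty)=0$, the function $G_0'$ is first positive and then negative. As $G_0(0)=G_0(\infty)=0$, we get $G_0\ge0$. Thus $0\le\alpha\le1/2$. Finally, $b_--\alpha=(1-b_-)^2/(b_-+b_++2-4)\ge0$.

Let the edges be $e_1,\ldots,e_E$, and let $\mathcal I_l$ be the family of sets containing none of $e_1,\ldots,e_l$. For $V\in\mathcal I_l$, let $F_l(V)$ be the expected final value of $F$ when the edges after $e_l$ are processed starting from $V$. Then $F_E=F$, and we must show that $F_0$ is balanced.

Suppose that $F_l$ is balanced on $\mathcal I_l$. Let $i\notin V$ and $V\cup\{i\}\in\mathcal I_{l-1}$. There are three cases.

If $e_l\not\subset V\cup\{i\}$, then $F_{l-1}=F_l$ on both sets. If $e_l\subset V$, apply \eqref{eq:bal} to each of the three possible deletions and average.

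Otherwise $e_l=\{i,i'\}$ with $i'\in V$. Put $V_0=V\setminus\{i'\}$ and rescale so that $F_l(V_0)=1$. Then $x=F_l(V_0\cup\{i\})$ and $x'=F_l(V)=F_{l-1}(V)$ lie in $[b_-,b_+]$, and
\[
F_{l-1}(V\cup\{i\})=1-2\alpha+\alpha(x+x').
\]
By the definition of $\alpha$, $1-2\alpha+\alpha(b_-+b_+)=b_-b_+$. Since $0\le\alpha\le b_-$,
\[
b_-x'\le b_-b_+-\alpha(b_+-x')\le F_{l-1}(V\cup\{i\})\le b_-b_++\alpha(x'-b_-)\le b_+x'.
\]
Hence $F_{l-1}$ is balanced, and backward induction completes the proof. \qed

\subsection{The effect of one record on a clean set}

From now on $n$ is large. Constants $C$ may depend on $q,\mu,t,\gamma,\ep$, and all estimates are uniform over the data. We write $x\prec x'$ if $|x|\le n^{C_0\kappa}x'$ for large $n$, where $C_0$ is a numerical constant that depends neither on $\kappa$ nor on the problem. This notation is used finitely many times, so we can fix a universal $\kappa$ for which every $C_0\kappa$ is below $1/100$.

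In this subsection $U^+=U\cup\{0\}$ is a clean set of main records, the additional record being relabeled $0$, and
\[
\min\{\Lambda(U),\Lambda(U^+)\}<1.
\]
The quantities $N,p,d_i,X,\Gamma,s$ refer to $U$, and $d_0=x_0-p$. A superscript $+$ refers to $U^+$. Thus $p^+=p+d_0/(N+1)$.

\begin{lemma}\label{lem:geom}
We have $|\Lambda(U^+)-\Lambda(U)|\le Cn^{-\kappa}$ and $\|X\|_{\rm op}\prec n$. Moreover, each of
\begin{equation}\label{eq:geom}
\bigl|(\langle d_i,d_0\rangle_p)_{i\in U}\bigr|,\qquad
\langle d_0,d_0\rangle_p-\mu^2n^2,\qquad
\sum_j\omega_l(p_j)^Td_{0j}
\end{equation}
is $\prec n^{3/2}$.
\end{lemma}

\begin{proof}
We have $X^+=[X,d_0]-d_0\one^T/(N+1)$, and the entries of $d_0$ are bounded. So $\|X\|_{2\to3}$ changes by at most $CK^{1/3}\le Cn^{2/3}$. The first two terms of $\Lambda$ therefore change by at most $Cn^{-\kappa}$, and both are at most $2$ for $U$. It follows that $\|X\|_{\rm op}\le K^{1/6}\|X\|_{2\to3}\prec n$.

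Since $U$ is clean,
\[
|p-\tilde p|^2=N^{-2}\sum_{i,i'\in U}\tilde x_i^T\tilde x_{i'}\le 2K/N+\tau\prec n.
\]
Replacing $p$ by $\tilde p$ throughout changes the last two expressions in \eqref{eq:geom} by at most $C\sqrt K\,|p-\tilde p|\prec n^{3/2}$. After this replacement they are bounded by $T_0\le\tau$.

The vector in the first expression is $X^T(A(p_j)d_{0j})_j$. It differs from $X^T(A(\tilde p_j)\tilde x_{0j})_j$ by at most $C\|X\|_{\rm op}|p-\tilde p|\prec n^{3/2}$. The latter vector equals $\Pi(\langle\tilde x_i,\tilde x_0\rangle_{\tilde p})_{i\in U}$, whose norm is at most $\sqrt N\tau\prec n^{3/2}$.

Finally, $\|X^+-[X,d_0]\|_{\rm op}\le C\sqrt n$ and $\|A(p_j^+)-A(p_j)\|_{\rm op}\le C/n$. Together with \eqref{eq:geom}, these give $\|\Gamma^+-\Gamma\oplus1\|_{\rm op}\prec n^{-1/2}$. Also $\|\Pi^+-\Pi\oplus1\|_{\rm op}\le Cn^{-1/2}$. So the change in the third term of $\Lambda$ is $\prec n^{-1/4}$.
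\end{proof}

Since $\sum_is_i=0$, the weight in \eqref{eq:MU} is proportional to $\prod_ib(s_i+\mu)$. Hence $M_U$ has density at most $e^{Cn}$ with respect to $q_U$. Call an event \emph{negligible} if its $q_U$-probability is $O(\exp(-n^{1+\kappa}))$. A variable bounded by $e^{Cn}$ has $M_U$-expectation at most $e^{-n}$ on such an event.

The next lemma is a law of large numbers under $M_U$. Its proof applies Lindeberg's method to a free energy, as in \cite{Cha}.

\begin{lemma}\label{lem:lln}
Let $\xi=e+n^{-1}X^T\eta$, where $e\in\R^U$ is fixed and each $\eta_j=\eta_j(y_j)\in\R^r$ is bounded by $C$ and centered under $q_U$. Suppose that $|e|\prec\sqrt n$ and $\sum_i\Cov_{q_U}(s_i,\xi_i)\prec\sqrt n$. Then $|\xi|\prec\sqrt n$ outside a negligible event, and
\[
M_U\Bigl\{\Bigl|\sum_{i\in U}\psi(s_i)\xi_i\Bigr|>n^{15/16}\Bigr\}\le\exp(-n^{3/4}).
\]
\end{lemma}

\begin{proof}
The first assertion follows from Hoeffding's inequality, the bound $\|X\|_{\rm op}\prec n$, and a $1/2$-net of size $5^N$ in the unit sphere.

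Put $\Psi(w)=\prod_ig(w_i)$ and $\lambda=\pm n^{-1/8}$. We will show that
\begin{equation}\label{eq:free}
\log\E_{q_U}\Psi(s+\lambda\xi)\le n^{3/4+C_0\kappa},\qquad
\log\E_{q_U}\Psi(s)\ge-n^{3/4+C_0\kappa}.
\end{equation}
By Taylor expansion, $\log\{\Psi(s+\lambda\xi)/\Psi(s)\}\ge\lambda\sum_i\psi(s_i)\xi_i-C\lambda^2|\xi|^2$. Outside a negligible event, $\lambda^2|\xi|^2\prec n^{3/4}$. Since $|\lambda|n^{15/16}=n^{13/16}$, the lemma follows from \eqref{eq:free} and Markov's inequality under $M_U$.

\emph{Step 1: Gaussian replacement.}
Let $W$ be $s+\lambda\xi$ or $s$. Then $W=\E W+n^{-1}\sum_jX_j^T\eta_j'$, where $X_j$ is the $r\times N$ matrix with columns $d_{ij}$ and the $\eta_j'$ are independent, centered and bounded. For $0\le\vartheta\le1$, form $W_\vartheta$ by replacing each $\eta_j'$, independently with probability $\vartheta$, by a centered Gaussian vector with the same covariance. Put
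\[
v_j(w)=n^{-1}\sum_i\psi(w_i)d_{ij},\qquad
\Psi_j(w)=\Psi(w)\bigl(|v_j(w)|^3+n^{-3/2}\bigr).
\]
At $x=0$, the gradient of $x\mapsto\log\Psi(w+X_j^Tx/n)$ is $v_j(w)=O(1)$. Its second and third derivatives are $O(1/n)$ and $O(1/n^2)$. Hence the third derivatives of $x\mapsto\Psi(w+X_j^Tx/n)$ at $0$ are bounded by $C\Psi_j(w)$. Moreover, moving $w$ by $X_j^Tx/n$ changes $\log\Psi_j$ by at most $C|x|$.

The derivative of $\E\Psi(W_\vartheta)$ in $\vartheta$ is the sum over $j$ of the effects of replacing the $j$th summand. Expand around $W_\vartheta^{(j)}$, the sum with that summand omitted. The terms of order at most two cancel, so the $j$th effect is at most $C\E\Psi_j(W_\vartheta^{(j)})\le C'\E\Psi_j(W_\vartheta)$ in absolute value. For every $w$,
\[
\sum_j\bigl(|v_j(w)|^3+n^{-3/2}\bigr)\le Cn^{-3/2}\|X\|_{2\to3}^3+Kn^{-3/2}\prec\sqrt n.
\]
Thus $\frac d{d\vartheta}\log\E\Psi(W_\vartheta)\prec\sqrt n$. It suffices to prove \eqref{eq:free} for Gaussian $W$ with the same mean and covariance.

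\emph{Step 2: The Gaussian case.}
Let $\bar e=\E W$ and $H=\Cov(W)-\Pi$. The hypotheses and $\Lambda(U)\le2$ give
\[
\|H\|_{\rm op}\prec n^{-1/8},\qquad |\tr H|+\|H\|_F^2+|\bar e|^2\prec n^{3/4}.
\]
Let $Z$ be an independent standard normal variable. Then $W'=W+Z\one/\sqrt N$ has law $N(\bar e,I+H)$, and $|\log\Psi(W')-\log\Psi(W)|\le C\sqrt N|Z|$. Let $\ell$ be the log-likelihood ratio of $N(\bar e,I+H)$ to $N(0,I)$, namely
\begin{align*}
\ell(w)={}&\tfrac12w^T\{I-(I+H)^{-1}\}w+\bar e^T(I+H)^{-1}w\\
&-\tfrac12\bar e^T(I+H)^{-1}\bar e-\tfrac12\log\det(I+H).
\end{align*}
If $S$ has i.i.d.\ coordinates with density $g\phi$, then $\E\{\Psi(W')f(W')\}=\E\{e^{\ell(S)}f(S)\}$ for every $f\ge0$.

By \eqref{eq:g}, the coordinates of $S$ are centered and sub-Gaussian, so $\log\E e^{v^TS}\le C|v|^2$. The Hanson--Wright inequality \cite{Ver} gives $\log\E e^{S^TH'S}\le\E S^TH'S+C\|H'\|_F^2$ when $\|H'\|_{\rm op}$ is small. By the Cauchy--Schwarz inequality,
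\[
\log\E\Psi(W')\le C\bigl(|\tr H|+\|H\|_F^2+|\bar e|^2\bigr).
\]
By independence and Jensen's inequality, $\E\Psi(W')\ge e^{-C\sqrt N}\E\Psi(W)$. This proves the first bound in \eqref{eq:free}.

For the second bound, $\bar e=0$, $\|H\|_{\rm op}\le2n^{-1/4}$ and $\one^TW=0$, so $Z=\one^TW'/\sqrt N$. With probability at least $1/2$, both $|\one^TS|\le C\sqrt N$ and $|S|^2\le CN$. On that event $\ell(S)\ge-Cn^{3/4}$. Therefore
\[
\E\Psi(W)\ge e^{-C\sqrt N}\,\E\bigl\{\Psi(W')\one(|Z|\le C)\bigr\}\ge e^{-Cn^{3/4}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ratio}
Let $z=(\mu n)^{-1}\sum_j\zeta(p_j,y_j)^Td_{0j}$. There is an event $\cE$ with $M_U(\cE^c)+M_{U^+}(\cE^c)\le\exp(-n^{1/40})$ on which, uniformly,
\[
\frac{dM_{U^+}}{dM_U}=(1+o(1))\,b(z).
\]
\end{lemma}

\begin{proof}
For $l=1,2$ put
\[
\xi_i^{(l)}=\frac1n\sum_jd_{ij}^TR_l(p_j,y_j)d_{0j},\qquad
\sigma_l=\frac1{(\mu n)^2}\sum_jd_{0j}^TR_l(p_j,y_j)d_{0j}.
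\]
Under $q_U$, the mean of $\xi_i^{(l)}$ is $(-1)^l\langle d_i,d_0\rangle_p/n$. Since the $x_{ij}$ are unit coordinate vectors, $\sum_id_{ij}d_{ij}^T=N\Sigma(p_j)$. Hence
\[
\sum_i\Cov_{q_U}(s_i,\xi_i^{(l)})=\frac N{\mu n^2}\sum_j\omega_l(p_j)^Td_{0j}.
\]
By \eqref{eq:geom}, Lemma~\ref{lem:lln} applies to $\xi^{(1)}$ and $\xi^{(2)}$. It also applies to $\xi=\one$. By that lemma, Hoeffding's inequality and \eqref{eq:geom}, there is an event $\cE_0$ with negligible complement on which
\[
z\prec\sqrt n,\qquad|\xi^{(l)}|\prec\sqrt n,\qquad\sigma_l=(-1)^l+o(1).
\]
Let $\cE_1$ be the event that $|\sum_i\psi(s_i)\xi_i|\le n^{15/16}$ for these three choices of $\xi$. Then $M_U(\cE_1^c)\le3\exp(-n^{3/4})$.

\emph{Step 1: The law of $z$.}
Let $\varphi(x)=\E_{M_U}e^{xz}$. Integrating by parts in each $y_j$, with $q\zeta=-\partial_y(q\zeta^\circ)$, gives
\[
\varphi'(x)=\E_{M_U}\Bigl[e^{xz}\Bigl\{x\sigma_2+\frac1{\mu^2n}\sum_i\psi(s_i)\xi_i^{(2)}\Bigr\}\Bigr].
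\]
Let $x$ range over a bounded interval. Both $z$ and the expression in braces are always $O(n)$, so $\cE_0^c$ contributes $o(1)$. The event $\cE_0\setminus\cE_1$ also contributes $o(1)$, because $z\prec\sqrt n$ there. Hence $\varphi'(x)=(x+o(1))\varphi(x)+o(1)$, and $\varphi(x)\to e^{x^2/2}$. It follows that
\begin{equation}\label{eq:z}
\E_{M_U}b(z)\to1,\qquad\E_{M_U}e^{C|z|}=O(1)\quad\text{for each fixed }C.
\end{equation}

\emph{Step 2: The density ratio.}
Define
\[
\cR=\frac{q_{U^+}}{q_U}\;g(s_0^+)\prod_{i\in U}\frac{g(s_i^+)}{g(s_i)}.
\]
Then $dM_{U^+}/dM_U=\cR/\E_{M_U}\cR$, and $\cR\le e^{Cn}$. On $\cE_0$, Taylor expansion in $p$ and $n-N\le2n^\kappa$ give
\[
\log\frac{q_{U^+}}{q_U}=\mu z-\frac{\mu^2}2+o(1),\qquad s_0^+=z-\mu+o(1).
\]
The first two factors of $\cR$ therefore multiply to $(1+o(1))b(z)$. For $i\in U$, the same expansion gives
\[
s_i^+-s_i=\frac{\xi_i^{(1)}}{\mu(N+1)}-\frac{s_0^+}N+\frac{(X^Tw)_i}{\mu n},\qquad|w_j|\le Cn^{-2}.
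\]
The last term, viewed as a vector indexed by $i$, has norm $\prec1/n$. Since $\log g$ is Lipschitz, we have $|\log\cR|\le C|z|+n^{C_0\kappa}$ on $\cE_0$.

Let $\cE=\cE_0\cap\cE_1\cap\{|z|\le n^{1/32}\}$. On $\cE$,
\[
\sum_{i\in U}\log\frac{g(s_i^+)}{g(s_i)}=\sum_{i\in U}\psi(s_i)(s_i^+-s_i)+O\Bigl(\sum_{i\in U}(s_i^+-s_i)^2\Bigr)=O(n^{-1/32}).
\]
Thus $\cR=(1+o(1))b(z)$ on $\cE$. By \eqref{eq:z}, $M_U(\cE^c)\le C\exp(-n^{1/32})$. The Cauchy--Schwarz inequality on $\cE_0\setminus\cE$ then gives
\[
\E_{M_U}(\cR\one_{\cE^c})\le C\exp\bigl(n^{C_0\kappa}-\tfrac12n^{1/32}\bigr)+e^{-n}.
\]
Together with \eqref{eq:z}, this shows that $\E_{M_U}\cR\to1$. Both assertions follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\emph{Privacy of the pilot records.}
We use the sparse vector theorem in the following form \cite[Algorithm~1]{LSL}. Suppose that adaptively chosen queries have sensitivity $\Delta$. Perturb the threshold once by Laplace noise of scale $2\Delta/\ep'$, and each query by independent Laplace noise of scale $4k_0\Delta/\ep'$. Reporting which queries exceed the threshold, and stopping after $k_0$ exceedances, is $\ep'$-DP.

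Step~2 needs to inspect a statistic only while the records involved are still present. Each flag that it sees removes at least one record. After $k_0=\lceil n^\kappa\rceil$ such flags, $\chi(U)=0$ is certain, so the algorithm may stop and declare failure. Thus Step~2 can be run as an instance of the theorem with $\ep'=\ep/2$. Step~1 costs another $\ep/2$, and Step~3 does not use the pilot. The mechanism is therefore $\ep$-DP with respect to the pilot records.

\emph{Privacy of the main records.}
Condition on the synthetic attributes and on all Laplace variables. None of these depends on the main records. Except with probability $n^2\exp(-n^\kappa)$, all Laplace variables in Step~2 are at most $Cn^{1+2\kappa}<\tau/4$ in absolute value. In that case every independent set of unflagged records is clean.

Fix an event $B\subset\mathbb T^K\cup\{\bot\}$, and put
\[
F(U)=\chi(U)M_U(B)+(1-\chi(U))\one\{\bot\in B\}.
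\]
We claim that, for every clean set $U\cup\{i\}$,
\begin{equation}\label{eq:almost}
b_-F(U)-\delta_0\le F(U\cup\{i\})\le b_+F(U)+\delta_0,\qquad\delta_0=\exp(-n^{\kappa/3}).
\end{equation}
If both values of $\Lambda$ are at least $1$, the two values of $F$ are equal. If exactly one is below $1$, Lemma~\ref{lem:geom} shows that both values of $\chi$ are at most $\exp(-n^{\kappa/2}/3)$. If both are below $1$, the same lemma shows that $\chi$ and $1-\chi$ change by factors $1+o(1)$. Lemma~\ref{lem:ratio} then gives \eqref{eq:almost}, because the range of $b$ lies in a compact subset of $(b_-,b_+)$.

Since $b_-<1<b_+$, \eqref{eq:almost} implies that $F+\delta_1$ is balanced on clean sets, where $\delta_1=\delta_0/\min(b_+-1,1-b_-)$. Let $\bar F_D(V)$ be the probability of $B$ when screening starts from the subset $V$ of the main records of $D$. By Proposition~\ref{prop:filter}, $\bar F_D+\delta_1$ is balanced. Here a record whose $T_i$ is flagged has no effect, which is consistent with \eqref{eq:bal}.

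Let $D$ and $D'$ differ in main record $i$, and write $[n]=\{1,\ldots,n\}$. Then $\bar F_D([n]\setminus\{i\})=\bar F_{D'}([n]\setminus\{i\})$, so
\[
\bar F_D([n])+\delta_1\le b_+\bigl\{\bar F_D([n]\setminus\{i\})+\delta_1\bigr\}\le e^\ep\bigl\{\bar F_{D'}([n])+\delta_1\bigr\}.
\]
Removing the conditioning, the mechanism is $(\ep,\delta)$-DP with $\delta=e^\ep\delta_1+n^2\exp(-n^\kappa)$. For large $k$ this is at most $\exp(-k^c)$, where $c=\kappa/7$.

\emph{Accuracy.}
All bounds below are uniform over $\Theta^k$. Let $P_j=P_{\theta_j}$ for $j\le k$, and $P_j=p_*$ for the synthetic attributes. For any smooth function $f$,
\begin{equation}\label{eq:pilot}
\sum_j\{f(P_j,\tilde p_j)-f(P_j,P_j)\}=O_P(n).
\end{equation}
Indeed, the linear Taylor term is centered with variance $O(k/n)$, and the remainder has mean absolute value $O(k/n)$. The Laplace noise in Step~1 is also $O_P(n)$. Since $J_1<\mu^2t^2$, it follows that
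\[
\sum_{j\le K}\cJ(P_j)=\mu^2n^2+O_P(n).
\]

Condition on the pilot and on $\hat J$. By \eqref{eq:pilot}, each expression inside an absolute value in $T_i$ or $T_{ii'}$ has conditional mean $O_P(n)$, and this mean does not depend on the record indices. By Hoeffding's inequality, the expression deviates from its mean by more than $n^{1+\kappa}$ with probability at most $2\exp(-n^{2\kappa}/C)$. Hence, with probability tending to one, nothing is flagged and $U=[n]$.

Next we bound $\Lambda([n])$. Let $X^\circ$ have columns $x_i-P$, so that $X=X^\circ\Pi$. For a $K\times n$ matrix with independent, centered and bounded entries, Chevet's inequality \cite{Ver} bounds the expected $2\to3$ norm by $C(\sqrt n+K^{1/3})$. Applying this to each of the $r$ cells gives $\|X\|_{2\to3}=O_P(n^{2/3})$.

The matrix $\Gamma^\circ=(\mu n)^{-2}(\langle x_i-P,x_{i'}-P\rangle_P)_{i,i'}$ has conditional mean $(1+O_P(1/n))I$. Its quadratic form at a fixed unit vector is $(\mu n)^{-2}$ times a sum of $K$ independent, uniformly subexponential variables. Bernstein's inequality and a net give $\|\Gamma^\circ-I\|_{\rm op}=O_P(n^{-1/2})$. The same argument gives $\|X^\circ\|_{\rm op}=O_P(n)$. Since $\max_j|p_j-P_j|=O_P(\sqrt{\log n/n})$, we obtain $\|\Gamma-\Pi\|_{\rm op}=O_P(\sqrt{\log n/n})$. Thus $\Lambda([n])\to0$ in probability, and the probability of failure tends to zero.

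Finally, fix $j\le k$ and suppose that $\Lambda(U)<1$. Changing $y_j$ changes $\sum_i\log g(s_i)$ by at most $C(|v_j(s)|+1/n)$, where $v_j(s)=n^{-1}\sum_i\psi(s_i)d_{ij}$. Up to a constant, this also bounds the total variation distance between $q_{p_j}$ and the conditional law of $y_j$ given the other coordinates.

The proof of Lemma~\ref{lem:lln} used only the condition $\Lambda(U)\le2$ on $U$. Apply it with $\xi$ equal to each of the $r$ components of $(d_{ij})_{i\in U}$. This gives $\E_{M_U}|v_j(s)|=o(1)$. Since $p_j-P_j\to0$ in probability, the law of $y_j$ is within $o(1)$ of $q_{P_{\theta_j}}$ in total variation, uniformly in $j$. The strict inequality in Lemma~\ref{lem:finite} now gives $\E L(\theta_j,a_j)\le\beta$ for all large $k$. \qed

\subsection{Proof of Corollary \ref{cor:ex}}

For part~1, write the probability of choosing $\theta_+$ as $(1-\cos w(\theta))/2$, with $0<w<\pi$. Then $J_\theta(Q)=w'(\theta)^2/I(\theta)$. The risk constraint forces $w$ to increase by at least $2\arcsin(1-2\beta)$ across $\Theta$. The supremum of $J_\theta(Q)$ is smallest when $w'$ is proportional to $\sqrt I$, so $\sqrt{J(\beta)}=2\arcsin(1-2\beta)/\int_\Theta\sqrt I$.

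For part~2, rescale the loss and round estimates to a fine grid in $[-R,R]$. Rounding preserves privacy and increases the risk by an arbitrarily small amount. For $\sigma'<\sigma$, rounding $\theta+\sigma'Z$ gives a population rule with risk below $\sigma^2$ and $J_\theta\le1/\sigma'^2$. Conversely, the van Trees inequality \cite{GL}, with prior density $R^{-1}\cos^2(\pi\theta/2R)$, shows that every population rule has risk at least $(\sup_\Theta J_\theta+\pi^2/R^2)^{-1}$. Apply Theorem~\ref{thm:main}, and let the mesh tend to zero and $\sigma'\uparrow\sigma$. \qed

\begin{thebibliography}{99}\small
\bibitem{AAK} I. Aden-Ali, H. Ashtiani and G. Kamath. On the sample complexity of privately learning unbounded high-dimensional Gaussians. ALT, 2021.
\bibitem{AFT} H. Asi, V. Feldman and K. Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML, 2022.
\bibitem{BW} B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. ICML, 2018.
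\bibitem{Beran} R. Beran. Minimum Hellinger distance estimates for parametric models. Ann. Statist., 1977.
\bibitem{BDFKR} A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor and R. Rogers. Protection against reconstruction and its applications in private federated learning. Preprint, 2018.
\bibitem{BCSZ} C. Borgs, J. Chayes, A. Smith and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.
\bibitem{BR} M. Braverman and A. Rao. Information equals amortized communication. FOCS, 2011.
\bibitem{BNS} M. Bun, K. Nissim and U. Stemmer. Simultaneous private learning of multiple concepts. ITCS, 2016.
\bibitem{BUV} M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
\bibitem{CWZ} T. T. Cai, Y. Wang and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
\bibitem{Cha} S. Chatterjee. A simple invariance theorem. Preprint, 2005.
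\bibitem{DV} F. Deng and A. N. Vidyashankar. Private minimum Hellinger distance estimation via Hellinger distance differential privacy. arXiv:2501.14974, 2025.
\bibitem{DRS} J. Dong, A. Roth and W. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.
\bibitem{DSZ} J. Dong, W. Su and L. Zhang. A central limit theorem for differentially private query answering. NeurIPS, 2021.
\bibitem{DL} C. Dwork and J. Lei. Differential privacy and robust statistics. STOC, 2009.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{DRV} C. Dwork, G. Rothblum and S. Vadhan. Boosting and differential privacy. FOCS, 2010.
\bibitem{DSSUV} C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
\bibitem{FS} V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. COLT, 2018.
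\bibitem{GL} R. Gill and B. Levit. Applications of the van Trees inequality. Bernoulli, 1995.
\bibitem{HKMN} S. Hopkins, G. Kamath, M. Majid and S. Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.
\bibitem{HM} Y.-W. Huang and P. Moulin. On the saddle-point solution and the large-coalition asymptotics of fingerprinting games. IEEE Trans. Inf. Forensics Secur., 2012.
\bibitem{KOV} P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. ICML, 2015.
\bibitem{KLSU} G. Kamath, J. Li, V. Singhal and J. Ullman. Privately learning high-dimensional distributions. COLT, 2019.
\bibitem{KVV} R. Karp, U. Vazirani and V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC, 1990.
\bibitem{LSL} M. Lyu, D. Su and N. Li. Understanding the sparse vector technique for differential privacy. Proc. VLDB Endow., 2017.
\bibitem{SU} T. Steinke and J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.
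\bibitem{TCKMS} E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour and U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML, 2022.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WLF} Y.-X. Wang, J. Lei and S. Fienberg. On-average KL-privacy and its equivalence to generalization for max-entropy mechanisms. Privacy in Statistical Databases, 2016.
\bibitem{WBP} Y. Wei, A. Bienstock and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.
\end{thebibliography}
\end{document}
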